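# Integer Plateaus: a Rigidity Theorem for the Optimal Denoising Loss in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoising loss of a diffusion model at a data point is used to estimate the local intrinsic dimension. This is justified when the data lie on a smooth manifold. Beyond that case, it has not been known for which distributions the estimate converges, or whether it can converge to a fractional dimension. We answer both questions, for convergence in probability and for every Borel probability measure on $\mathbb R^d$. The optimal per-sample loss has a plateau across noise levels if and only if the data look uniform on an affine subspace at that scale. The height of the plateau is then the dimension of the subspace. Hence the limit is always an integer, and at almost every point of fractional dimension the loss oscillates by an amount that depends only on that dimension and on $d$. The averaged loss behaves differently: it converges to the dimension for every non-lattice self-similar measure, with no separation condition.

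## 1 Introduction

A diffusion model is trained to remove Gaussian noise from data at many noise levels (Ho et al., 2020). Suppose that the data lie on a smooth $k$-dimensional manifold. At low noise, the optimal denoiser removes the normal component of the noise and keeps the tangential one, so its normalized loss is close to $k$. Several estimators of local intrinsic dimension rest on this picture (Stanczuk et al., 2024; Kamkari et al., 2024). The simplest one reports the loss itself (Yeats et al., 2025).

The existing guarantees for these estimators assume a manifold. For other data, the known results mostly concern the loss averaged over the distribution, whose low-noise limit is the *MMSE dimension* of Wu and Verdú (2011). This limit exists for discrete, absolutely continuous and mixed laws, whereas the averaged loss oscillates for some self-similar laws. Two questions remain. For which distributions does the loss at a data point converge? Can it converge to a fractal dimension?

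We prove that the manifold picture is the only way to obtain a plateau. If the loss at a random data point is asymptotically constant across noise levels, then the data distribution is asymptotically flat around that point. The converse also holds. We assume no smoothness, no moment bound and no self-similarity, and the distribution may change with the noise level. The result is an analogue, for the Bayes denoiser, of the theorem of Marstrand (1964) that densities of measures exist only in integer dimensions.

It follows that the per-sample loss diverges on all data of non-integer dimension, and we bound its oscillation from below. The same obstruction applies to trained denoisers whose excess risk vanishes. We also show that averaging can restore convergence. Averaging over noise levels recovers the local dimension whenever it exists. Averaging over the data recovers the dimension of every non-lattice self-similar measure.

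## 2 Background

Let $\mu$ be a Borel probability measure on $\mathbb R^d$. Let $X\sim\mu$ and $\xi\sim\mathcal N(0,I)$ be independent. The posterior of $X$ given $X+\sigma\xi=y$ is
$$
\mu^{y,\sigma}(dz)=\frac{e^{-|y-z|^2/2\sigma^2}\mu(dz)}{Z_\mu(y,\sigma)},\qquad Z_\mu(y,\sigma)=\int e^{-|y-z|^2/2\sigma^2}\mu(dz).
$$
Its mean $D_\mu(y,\sigma)$ is the optimal denoiser. The *per-sample loss* is
$$
\ell_\mu(x,\sigma)=\sigma^{-2}\,\mathbb E\,|D_\mu(x+\sigma\xi,\sigma)-x|^2 .
$$
This is the usual noise-prediction loss at $x$.

The posterior mean and the expected posterior covariance can both be written in terms of the score $\nabla\log Z_\mu$ (Brown, 1971; see Bao et al., 2022, for diffusion models). In particular, the averaged loss is
$$
F_\mu(\sigma):=\mathbb E\,\ell_\mu(X,\sigma)=d-\sigma^2\,\mathbb E\,|\nabla\log Z_\mu(X+\sigma\xi,\sigma)|^2\in[0,d]. \tag{1}
$$
The MMSE dimension is $\lim_{\sigma\to0}F_\mu(\sigma)$. The local dimension is $\dim_\mu(x)=\lim_{r\to0}\log\mu(B(x,r))/\log r$. Either limit may fail to exist.

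To measure flatness, let $\pi_\mu(x,\sigma)$ be the law of $(z-x)/\sigma$ when $z\sim\mu^{x,\sigma}$. It describes the data seen from $x$ through a Gaussian window of width $\sigma$. For the uniform measure on an affine subspace through $x$, it equals $\mathcal N(0,P)$, where $P$ projects onto the direction of the subspace. We therefore set
$$
\Phi_\mu(x,\sigma)=\min_P W_2\big(\pi_\mu(x,\sigma),\mathcal N(0,P)\big),
$$
where $P$ ranges over all orthogonal projections, including $0$ and $I$. Let $k_\mu(x,\sigma)$ be the smallest rank of a minimizer.

## 3 Rigidity of the Per-Sample Loss

Our main result identifies plateaus of the loss with flatness of the data.

**Theorem 1.** *(Plateaus are flat, proof in Appendix A.2)* Fix $d$. Let $\mu_j$ be any probability measures on $\mathbb R^d$, let $\sigma_j>0$, and let $X_j\sim\mu_j$. The following are equivalent.

- (a) For every $\lambda>0$, $\ \ell_{\mu_j}(X_j,\lambda\sigma_j)-\ell_{\mu_j}(X_j,\sigma_j)\to0$ in probability.
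- (b) $\Phi_{\mu_j}(X_j,\sigma_j)\to0$ in probability.

When they hold, $\ell_{\mu_j}(X_j,\sigma_j)-k_{\mu_j}(X_j,\sigma_j)\to0$ in probability.

The difficult implication is from (a) to (b). It has three parts.

- We zoom in at $X_j$ and pass to a random limit measure. Its loss is the same at every point of its support and at every noise level (Lemmas 2 and 3).
- We expand this identity at large noise. The expected posterior covariance converges to a projection, and the support lies on a cylinder around a translate of its range. This gives integrality (Lemma 5, Step 1).
- A cylinder of positive radius would force the smoothed density to exceed its own large-scale average. Hence the radius is zero (Lemma 5, Steps 2–4).

Because $\mu_j$ is arbitrary, Theorem 1 also covers plateaus at intermediate noise levels, such as those of growing finite datasets. Taking $\mu_j=\mu$ and arbitrary $\sigma_j\to0$ answers the first question of the introduction.

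**Corollary 1.** *(Characterization of convergence)* As $\sigma\to0$, $\ell_\mu(X,\sigma)$ converges in probability to a real random variable $\alpha(X)$ if and only if $\Phi_\mu(X,\sigma)\to0$ and $k_\mu(X,\sigma)\to\alpha(X)$ in probability.

### 3.1 Bounding the Oscillation on Fractal Data

The next result answers the second question. It needs only approximate convergence, and only on part of the data.

**Theorem 2.** *(Uniform integrality, proof in Appendix A.3)* For every $d$ and $\varepsilon>0$ there is $\delta=\delta(d,\varepsilon)>0$ with the following property. Let $\mu$ be a probability measure on $\mathbb R^d$, let $E$ be a Borel set, and let $\alpha:E\to\mathbb R$ be Borel. If
$$
\mu\{x\in E:\ |\ell_\mu(x,\sigma)-\alpha(x)|>\delta\}\to0\qquad(\sigma\to0),
$$
then $\alpha(x)$ is within $\varepsilon$ of $\{0,1,\dots,d\}$ for $\mu$-almost every $x\in E$.

In particular, $\lim_{\sigma\to0}\ell_\mu(x,\sigma)$ is an integer at almost every point where it exists and is finite.

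**Corollary 2.** *(Oscillation around the local dimension, proof in Appendix A.3)* At every $x$ where $\dim_\mu(x)$ exists and is finite,
$$
\frac1T\int_0^T\ell_\mu(x,e^{-t})\,dt\to\dim_\mu(x)\qquad(T\to\infty). \tag{2}
$$
At almost every such $x$ for which $\dim_\mu(x)$ is farther than $\varepsilon$ from $\{0,\dots,d\}$,
$$
\limsup_{\sigma\to0}\ell_\mu(x,\sigma)-\liminf_{\sigma\to0}\ell_\mu(x,\sigma)\ge\delta(d,\varepsilon).
$$

### 3.2 Trained Denoisers

Let $\hat D$ be any denoiser, with per-sample loss $\hat\ell$ and excess risk $\Delta(\sigma)=\mathbb E\hat\ell(X,\sigma)-F_\mu(\sigma)$. By orthogonality, $\Delta=\sigma^{-2}\mathbb E|\hat D-D_\mu|^2$. Cauchy–Schwarz and Eq. (1) give
$$
\mathbb E\,|\hat\ell(X,\sigma)-\ell_\mu(X,\sigma)|\le\Delta(\sigma)+2\sqrt{d\,\Delta(\sigma)} .
$$
So Theorems 1 and 2 hold with $\hat\ell$ in place of $\ell_\mu$ whenever the excess risk tends to zero at the noise levels involved.

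## 4 Convergence of the Averaged Loss

Integrality does not survive averaging over the data. A probability measure is *self-similar* if $\mu=\sum_{i=1}^np_i(f_i)_\#\mu$, where $p_i>0$ and each $f_i$ is a similarity with ratio $\rho_i\in(0,1)$. It is *non-lattice* if some $\log\rho_i/\log\rho_j$ is irrational. For every self-similar measure, $\dim_\mu(x)$ exists and equals a constant $\dim\mu$ almost everywhere (Feng and Hu, 2009).

**Theorem 3.** *(Existence of the MMSE dimension, proof in Appendix A.4)* Every non-lattice self-similar measure on $\mathbb R^d$ satisfies $F_\mu(\sigma)\to\dim\mu$ as $\sigma\to0$. No separation condition is needed.

For example, take the maps $x/3$ and $(x+3)/4$ with equal weights. The averaged loss converges to $\log4/\log12\approx0.558$. By Corollary 2, the per-sample loss diverges at almost every point.

## 5 The Role of the Ambient Dimension

Theorem 1 is uniform over data distributions, but the ambient dimension must be fixed.

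**Proposition 1.** *(Fractional plateaus in growing dimension, proof in Appendix A.5)* There are finitely supported measures $\mu_m$ on $\mathbb R^{2m^2+1}$ such that, for each $\sigma>0$, $\ell_{\mu_m}(x,\sigma)-(m+\frac12)\to0$ uniformly over the support.

## 6 Related Work

**Dimension estimation with diffusion models.** Stanczuk et al. (2024) recover the normal space of a manifold from the score. Tempczyk et al. (2022) and Kamkari et al. (2024) use the rate of change of the smoothed log-density, and Leung et al. (2025) justify this on smooth submanifolds. Yeats et al. (2025) propose the denoising loss as an estimator and relate it to the dimension of a data manifold. These works pass from geometry to the estimator. To our knowledge, no converse for the denoising loss was known.

**MMSE dimension.** Wu and Verdú (2011) is the closest work on the averaged loss. Their self-similar examples have a single contraction ratio, and the averaged loss is then asymptotically periodic in $\log\sigma$. Theorem 3 treats the non-lattice case. The distinction between the two cases is familiar from renewal theory for fractals (Lalley, 1988). Raju and Zhang (2026) discuss the MMSE dimension as the growth rate of the score-matching loss floor.

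**Densities and uniform measures.** The blow-up strategy comes from Marstrand (1964) and Preiss (1987). Their limit measures satisfy $\nu(B(x,r))=cr^\alpha$ on the support. From this theory we borrow the ideas of extracting a quadric from a large-scale expansion (Kowalski and Preiss, 1987) and of deducing flatness from flatness at infinity (Preiss, 1987). The classical expansions use that the mass of a ball is linear in the measure. The denoising loss is nonlinear, so we work with posterior moments instead. Our re-rooting inequality, Eq. (9), is a weak form of the Palm property of Mörters and Preiss (1998).

## 7 Conclusion

In a fixed ambient dimension, a plateau of the optimal per-sample loss certifies that the data are locally flat, and its height is an integer. Fractional dimensions appear only after averaging.

Three questions remain open. Our compactness argument gives no explicit value of $\delta(d,\varepsilon)$. We characterize convergence in probability, and do not decide whether almost sure convergence forces $\Phi_\mu(X,\sigma)\to0$ almost surely. We also do not decide whether the averaged loss oscillates for every lattice self-similar measure of non-integer dimension.

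## A Proofs and Derivations

### A.1 Lemmas

Call a nonzero Borel measure $\nu$ *admissible* if $(1+|z|)^{-d-2}\nu(dz)$ is finite. The definitions of $Z_\nu$, $\nu^{y,\sigma}$, $\ell_\nu$, $\Phi_\nu$ and $k_\nu$ extend to admissible measures.

Let $\mathcal M$ be the set of admissible measures with $Z_\nu(0,1)=1$. We give it the topology of weak convergence of the finite measures $(1+|z|)^{-d-2}\nu$. It is a Polish space, and by Prokhorov's theorem the sets
$$
\mathcal M_K=\Big\{\nu\in\mathcal M:\int(1+|z|)^{-d-1}\nu(dz)\le K\Big\}
$$
are compact. Define the *view* of $\nu$ from $x$ at scale $\sigma$, and the *potential* of $\nu$, by
$$
\nu_{x,\sigma}(A)=\frac{\nu(x+\sigma A)}{Z_\nu(x,\sigma)},\qquad U_\nu(x,\sigma)=\mathbb E\log Z_\nu(x+\sigma\xi,\sigma).
$$
The view lies in $\mathcal M$ and depends continuously on $(\nu,x,\sigma)$. A change of variables gives
$$
\ell_{\nu_{x,\sigma}}(y,\lambda)=\ell_\nu(x+\sigma y,\lambda\sigma),\qquad
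U_{\nu_{x,\sigma}}(y,\lambda)=U_\nu(x+\sigma y,\lambda\sigma)-\log Z_\nu(x,\sigma). \tag{3}
$$

For a $k$-dimensional linear subspace $V$, let $L_V\in\mathcal M$ be the normalized Lebesgue measure on $V$. For $k=0$ this is a point mass. We call these measures *flat*. If $P$ projects onto $V$, the posterior of $L_V$ at $(y,\sigma)$ is $\mathcal N(Py,\sigma^2P)$. Hence $\ell_{L_V}=k$ on $V$, and $U_{L_V}(0,1)=-(d-k)/2$. A measure $\nu\in\mathcal M$ is flat exactly when $\Phi_\nu(0,1)=0$.

**Lemma 1.** *(The potential and the posterior moments)* Let $\nu$ be admissible. Put $w=(z-x)/\sigma$, and let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to $z\sim\nu^{x+\sigma\xi,\sigma}$. With $\Lambda=Z(x,2\sigma)/Z(x,\sigma/2)$, we have
$$
\langle|w|^m\rangle\le C_m(1+|\xi|^2+\log\Lambda)^{m/2}, \tag{4}
$$
$$
\sigma\partial_\sigma U=\ell,\qquad \sigma\nabla U=\mathbb E\langle w\rangle,\qquad I+\sigma^2\nabla^2U=\mathbb E\operatorname{Cov}(w), \tag{5}
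$$
$$
\ell\ge\|\mathbb E\operatorname{Cov}(w)\|_F^2, \tag{6}
$$
$$
U(x,\sigma/\sqrt2)\le\log Z(x,\sigma)\le U(x,\sigma)+d/2. \tag{7}
$$
Also, $\sigma^3\nabla^3U$ is the expected third cumulant of $w$. The functions $\ell$, $U$, $\nabla U$ and $\nabla^2U$ are jointly continuous in $(\nu,x,\sigma)$.

The first identity in Eq. (5) is the known pointwise I-MMSE relation (Verdú, 2010). We include its proof because $\nu$ may be infinite.

*Proof.* From $|\xi\cdot w|\le|\xi|^2+|w|^2/4$ we get
$$
e^{-|\xi|^2}Z(x,\sigma/2)\le\int e^{\xi\cdot w-|w|^2/2}d\nu\le\int e^{\xi\cdot w-3|w|^2/8}d\nu\le e^{|\xi|^2}Z(x,2\sigma).
$$
So $\langle e^{|w|^2/8}\rangle\le e^{2|\xi|^2}\Lambda$, and integrating the resulting tail bound gives Eq. (4). The display also shows that $|\log Z(\cdot,\sigma)|$ grows at most quadratically. These bounds justify the differentiations below. They also give continuity, by dominated convergence.

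At $y=x+\sigma\xi$, the first three derivatives of $\log Z(y,\sigma)$ in $y$ are $(\langle w\rangle-\xi)/\sigma$, $(\operatorname{Cov}(w)-I)/\sigma^2$, and the third cumulant of $w$ divided by $\sigma^3$. This proves the formulas for the spatial derivatives.

Since $\nabla_\xi\langle w\rangle=\operatorname{Cov}(w)$, Gaussian integration by parts gives $\mathbb E[\langle w\rangle\xi^\top]=\mathbb E\operatorname{Cov}(w)$. As $\ell=\mathbb E|\langle w\rangle|^2$, Bessel's inequality yields Eq. (6). Using $\sigma\partial_\sigma w=-w$, we also get
$$
\sigma\partial_\sigma U=\mathbb E\langle|w|^2-\xi\cdot w\rangle=\mathbb E\big[\langle|w|^2\rangle-\operatorname{tr}\operatorname{Cov}(w)\big]=\ell .
$$

Both bounds in Eq. (7) follow from Jensen's inequality. For the left one, $\mathbb EZ(x+\sigma\xi,\sigma)=2^{-d/2}Z(x,\sqrt2\sigma)$. For the right one, $\log Z(x+\sigma\xi,\sigma)+|\xi|^2/2$ is convex in $\xi$. ∎

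**Lemma 2.** *(Tightness and re-rooting)* There is a constant $C_d$ such that, for every probability measure $\mu$ and every $\sigma$, the random view $\nu=\mu_{X,\sigma}$ satisfies
$$
\mathbb P(\nu\notin\mathcal M_K)\le C_d/K, \tag{8}
$$
$$
\mathbb E\int\psi(\nu_{x,1})\,\nu^{0,r}(dx)\le C_d\,\mathbb E\,\psi(\nu)\qquad\text{for all }r>0\text{ and all Borel }\psi\ge0. \tag{9}
$$
Eq. (9) also holds for every limit in law of such views.

*Proof.* Partition $\mathbb R^d$ into cubes of diameter $s$. For $x$ in a cube $Q$ we have $Z_\mu(x,s)\ge e^{-1/2}\mu(Q)$. Hence, for every $z$,
$$
\int\frac{(1+|z-x|/s)^{-d-1}}{Z_\mu(x,s)}\,\mu(dx)\le e^{1/2}\sum_Q\sup_{x\in Q}(1+|z-x|/s)^{-d-1}\le C_d .
$$
Take $s=\sigma$, integrate over $z\sim\mu$, and apply Markov's inequality. This gives Eq. (8).

Next take $s=r\sigma$, and draw $X'\sim\mu^{X,s}$ given $X$. Since $e^{-t^2/2}\le C(1+t)^{-d-1}$, the display shows that the law of $X'$ is at most $C_d\mu$, after enlarging $C_d$. The left side of Eq. (9) equals $\mathbb E\psi(\mu_{X',\sigma})$, so Eq. (9) follows.

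For bounded continuous $\psi$, the inner integral in Eq. (9) is a bounded continuous function of $\nu$. The inequality therefore passes to limits in law. It compares two finite Borel measures on $\mathcal M$, so it extends to all Borel $\psi\ge0$. ∎

Call an admissible $\nu$ an *equalizer* if $\ell_\nu(x,\cdot)$ is constant for each $x$ in its support $S$. In Lemmas 3–5, constants may depend on $\nu$.

**Lemma 3.** *(Structure of equalizers)* For every equalizer there are a *level* $\alpha\in[0,d]$ and a number $c$ such that the following hold.

1. For all $x\in S$ and $\sigma>0$, we have $\ell(x,\sigma)=\alpha$, $U(x,\sigma)=\alpha\log\sigma+c$, and $C^{-1}\sigma^\alpha\le Z(x,\sigma)\le C\sigma^\alpha$.
2. If $\operatorname{dist}(y,S)\le\sigma$, then $|\nabla^mU(y,\sigma)|\le C\sigma^{-m}$ for $m=1,2,3$.
3. Every ball of radius $r$ has mass at most $Cr^\alpha$. If $S$ is within bounded distance of a $k$-dimensional subspace, then $\alpha\le k$.
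4. The views $\nu_{x,\sigma}$ with $x\in S$ lie in one $\mathcal M_K$. Every limit of such views is an equalizer of level $\alpha$.

*Proof.* By Eq. (5), $U(x,\sigma)=\alpha(x)\log\sigma+c(x)$ on $S$. By Eq. (7), $Z(x,\sigma)$ is comparable to $e^{c(x)}\sigma^{\alpha(x)}$, with constants that depend only on $d$ and $\alpha(x)$. For all $y$ and $y'$,
$$
Z(y',\sigma)\le e^{|y-y'|^2/2\sigma^2}Z(y,\sqrt2\sigma).
$$
Letting $\sigma\to\infty$ shows that $\alpha(x)$ is a constant $\alpha$.

The same inequality bounds $\Lambda$ at $(y,\sigma)$ whenever $|y-x|\le\sigma$ for some $x\in S$, because the factor $e^{c(x)}$ cancels in the ratio. Lemma 1 now gives (2). By (2), $|c(x)-c(x')|\le C|x-x'|/\sigma$ for all large $\sigma$. So $c(x)$ is constant, which proves (1).

The upper bound on $Z$ gives the bound on balls. In particular, unit balls have bounded mass. If $S$ is within bounded distance of a $k$-dimensional subspace, summing over unit cubes gives $Z(x,\sigma)\le C\sigma^k$ for $\sigma\ge1$. Thus $\alpha\le k$, and taking $k=d$ gives $\alpha\le d$.

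Each view from $S$ gives mass at most $Cr^\alpha$ to $B(0,r)$, so these views lie in one $\mathcal M_K$. Every support point of a limit is a limit of support points. Continuity of $\ell$ completes (4). ∎

**Lemma 4.** *(Equalizers of full dimension)* An equalizer of level $k$ supported in a $k$-dimensional subspace $V$ is a multiple of $L_V$.

*Proof.* Noise orthogonal to $V$ does not affect the posterior, so we may assume $V=\mathbb R^d$. The case $k=0$ is trivial.

By Lemma 3(3), $\nu$ is absolutely continuous, so $S$ has positive Lebesgue measure. The function $U(\cdot,1)$ is real analytic, because it is the Gaussian convolution of a function of at most quadratic growth. It is constant on $S$, and hence everywhere. Gaussian convolution is injective on tempered distributions. Applying this twice shows that $\log Z(\cdot,1)$ is constant, and then that $\nu$ is a multiple of Lebesgue measure. ∎

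**Lemma 5.** *(Rigidity)* Let $\nu$ be a random element of $\mathcal M$ satisfying Eq. (9). Suppose that almost surely $\nu$ is an equalizer and $0\in S$. Then $\nu$ is almost surely flat.

*Proof.* For $x\in S$, define
$$
b_R(x)=R^2\nabla U(x,R)=\mathbb E\,D_\nu(x+R\xi,R)-x,\qquad H_R(x)=R^2\nabla^2U(x,R).
$$
By Lemma 3, $H_R(x)$ is bounded and $U(\cdot,R)$ is constant on $S$. For $x\in S$ and $R\ge|x|$, Taylor's theorem gives
$$
2b_R(0)\cdot x+x^\top H_R(0)x=O(|x|^3/R), \tag{10}
$$
$$
b_R(x)=b_R(0)+H_R(0)x+O(|x|^2/R). \tag{11}
$$

*Step 1: the support lies on a cylinder.* The vector $b_R(0)$ belongs to the linear span of $S$. Applying Eq. (10) to finitely many points of $S$ that span it shows that
$$
\beta(\nu):=\sup_{R\ge1}|b_R(0)|<\infty .
$$
The function $\beta$ is lower semicontinuous, and $\beta(\nu_{x,1})=\sup_{R\ge1}|b_R(x)|$. By Eq. (9),
$$
\mathbb E\,\nu^{0,r}\{x:\beta(\nu_{x,1})>r^{1/3}\}\le C_d\,\mathbb P(\beta(\nu)>r^{1/3})\to0\qquad(r\to\infty).
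$$
By Fatou's lemma, for almost every $\nu$ the mass on the left tends to zero along some sequence $r_j\to\infty$. Fix such a $\nu$. After passing to a subsequence,
$$
b_{r_j}(0)\to b,\qquad H_{r_j}(0)\to H,\qquad \nu_{0,r_j}\to\nu_\infty .
$$
Eqs. (10) and (11) give, for every $x\in S$,
$$
2b\cdot x+x^\top Hx=0,\qquad |b+Hx|\le\beta(\nu_{x,1}). \tag{12}
$$

Since $H$ is symmetric, $|x^\top Hx|\le C|Hx|^2$. So, with $\nu^{0,r_j}$-probability tending to one, $|Hx|=O(r_j^{1/3})$ and $|b\cdot x|=O(r_j^{2/3})$. The law of $x/r_j$ under $\nu^{0,r_j}$ converges to $(\nu_\infty)^{0,1}$. Hence $\nu_\infty$ is supported in $\{x:Hx=0,\ b\cdot x=0\}$.

By Eqs. (3) and (5) and continuity, $P:=I+H$ is the expected posterior covariance of $\nu_\infty$ at $(0,1)$. Its range therefore lies in the same subspace, so $HP=0$ and $Pb=0$. Thus $P^2=P$, and $P$ is an orthogonal projection.

Let $V$ be the range of $P$, let $k=\dim V$, and write $x^\perp=x-Px$. The first part of Eq. (12) becomes
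$$
|x^\perp-b|=|b|\qquad(x\in S). \tag{13}
$$
Lemma 3(3) now gives $\alpha\le k$. Eq. (6) applied to $\nu_\infty$ gives $\alpha\ge\|P\|_F^2=k$. So $\alpha=k$. By Lemma 4, it remains to show that $b=0$.

*Step 2: large scales are uniformly flat.* Let $x_j\in S$ and $R_j\to\infty$. By Lemma 3(4) and Eq. (13), every limit of $\nu_{x_j,R_j}$ is an equalizer of level $k$ supported in $V$. Lemma 4 and compactness give
$$
\nu_{x,R}\to L_V\quad\text{as }R\to\infty,\text{ uniformly in }x\in S. \tag{14}
$$
We draw three consequences.

First, $H_R(0)\to P-I$ along all $R\to\infty$. Both $b_R(0)$ and $b$ lie in the span of $S$, so Eq. (10) gives $b_R(0)\to b$. By Eq. (11),
$$
b_R(x)\to b-x^\perp\qquad\text{for each }x\in S. \tag{15}
$$

Second, there is $A>0$ such that every point of $V$ is within distance $A$ of $PS$. Otherwise, choose $y_j\in V$ with $R_j=\operatorname{dist}(y_j,PS)\to\infty$, and $x_j\in S$ with $|Px_j-y_j|\le2R_j$. A limit of $\nu_{x_j,R_j}$ would give no mass to some open unit ball of $V$. This contradicts Eq. (14).

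Third, put $a=(2\pi)^{-k/2}e^{c+(d-k)/2}$ and $\theta=a^{-1}P_\#\nu$. Let $\gamma_R$ be the density of $\mathcal N(0,R^2P)$ on $V$, and let $\theta_R=\theta*\gamma_R$. We claim that
$$
\theta_R\to1\quad\text{uniformly on }V. \tag{16}
$$
Given $y\in V$, choose $x\in S$ with $|Px-y|\le A$. By Eqs. (13) and (14),
$$
a(2\pi R^2)^{k/2}\theta_R(y)=(1+o(1))\,Z_\nu(x,R).
$$
By Eq. (3), $\log Z_\nu(x,R)=k\log R+c-U_{\nu_{x,R}}(0,1)$. By Eq. (14), $U_{\nu_{x,R}}(0,1)\to-(d-k)/2$ uniformly. This proves Eq. (16).

*Step 3: the normal bias vanishes on average.* In this step, error terms are uniform in $x$ and $y$ as $R\to\infty$. For $y\in V$, define
$$
u_R(y)=\mathbb E\log\theta_R(y+RP\xi).
$$
This is the convolution of $\gamma_R$ with a uniformly small function, so $\|\nabla^2u_R\|_\infty=o(R^{-2})$.

Fix $x\in S$ and put $w=(z-x)/R$. By Eq. (13), $|w^\perp|\le2|b|/R$ for $z\in S$. Let $[\cdot]$ denote the average over $z$ with weights proportional to $e^{-|P\xi-Pw|^2/2}\nu(dz)$. These weights do not depend on $\xi^\perp$. We have the factorization
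$$
Z_\nu(x+R\xi,R)=a(2\pi R^2)^{k/2}\,\theta_R(Px+RP\xi)\;e^{-|\xi^\perp|^2/2}\,\big[e^{\xi^\perp\cdot w^\perp-|w^\perp|^2/2}\big].
$$
Take logarithms and expectations. Since $U(x,R)=k\log R+c$, the constants cancel, and
$$
u_R(Px)=-\mathbb E\log\big[e^{\xi^\perp\cdot w^\perp-|w^\perp|^2/2}\big].
$$

The exponent is $O((1+|\xi|)/R)$. By the second-order cumulant expansion, the logarithm equals
$$
\xi^\perp\cdot[w^\perp]-\tfrac12[|w^\perp|^2]+\tfrac12\big([(\xi^\perp\cdot w^\perp)^2]-[\xi^\perp\cdot w^\perp]^2\big)+O\big((1+|\xi|)^3R^{-3}\big).
$$
Averaging over $\xi^\perp$ gives $u_R(Px)=\frac12\mathbb E|[w^\perp]|^2+O(R^{-3})$. The average $\langle\cdot\rangle$ is the tilt of $[\cdot]$ by the same exponent, so $\langle w^\perp\rangle=[w^\perp]+O((1+|\xi|)R^{-2})$. Since $b_R(x)^\perp=R\,\mathbb E\langle w^\perp\rangle$, Jensen's inequality yields
$$
2R^2u_R(Px)\ge|b_R(x)^\perp|^2-O(1/R)\qquad(x\in S). \tag{17}
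$$

Every $y\in V$ is a convex combination of points of $PS$ within distance $3A$ of $y$. If not, some unit vector $e\in V$ would satisfy $e\cdot(y'-y)\le0$ for all such points $y'$. But $PS$ has a point within distance $A$ of $y+2Ae$, which violates this.

Taylor's theorem at $y$, the Hessian bound and Eq. (17) therefore give numbers $0\le\eta_R=o(R^{-2})$ such that
$$
\tilde u_R:=u_R+\eta_R\ge0\quad\text{on all of }V .
$$
On the other hand, Jensen's inequality and Eq. (16) give
$$
\int u_R\,\gamma_T\le\log\theta_{\sqrt{T^2+2R^2}}(0)\to0\qquad(T\to\infty).
$$
Hence $\limsup_{T\to\infty}\int\tilde u_R\gamma_T\le\eta_R$.

We transfer this bound to $\nu^{0,T}$ for $T\ge1$, using four facts.

- $P_\#\nu^{0,T}\le C\gamma_T\,\theta$, because $Z(0,T)\ge T^k/C$.
- The value $\tilde u_R(y)$ is at most the mean of $\tilde u_R$ over the unit ball of $V$ around $y$, plus $o(R^{-2})$.
- The measure $\theta$ gives bounded mass to unit balls, by Lemma 3(3) and Eq. (13).
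- $\gamma_T(y)\le C\gamma_{2T}(y')$ when $|y-y'|\le1$.

Since $\tilde u_R\ge0$, Fubini's theorem gives $\int\tilde u_R(Px)\,\nu^{0,T}(dx)\le C\int\tilde u_R\gamma_{2T}+o(R^{-2})$. Together with Eq. (17), this proves
$$
\lim_{R\to\infty}\ \limsup_{T\to\infty}\int|b_R(x)^\perp|^2\,\nu^{0,T}(dx)=0. \tag{18}
$$
When $k=0$, we have $\theta_R=1$ and $u_R=0$, and Eq. (18) follows directly from Eq. (17).

*Step 4: the cylinder has radius zero.* Let
$$
\psi_R(\nu)=\min\Big\{1,\ \sup_{R'\ge R}|b_{R'}(0)-b_R(0)|\Big\}.
$$
By Eq. (15), $\psi_R(\nu)\to0$ almost surely, so $\mathbb E\psi_R(\nu)\to0$. Apply Eq. (9), and then Fatou's lemma twice along integers $T$ and $R$. Almost surely,
$$
\liminf_{R\to\infty}\ \liminf_{T\to\infty}\int\psi_R(\nu_{x,1})\,\nu^{0,T}(dx)=0. \tag{19}
$$
For every $x\in S$, Eqs. (13) and (15) give
$$
\min\{1,|b|\}=\min\{1,|b-x^\perp|\}\le|b_R(x)^\perp|+\psi_R(\nu_{x,1}).
$$
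Integrating against $\nu^{0,T}$ and using Eqs. (18) and (19) shows that $b=0$. ∎

**Lemma 6.** *(Locality)* Suppose $\mu(E)>0$. Let $\mu'=\mu(\cdot\mid E)$ and $X\sim\mu'$. Then $\ell_{\mu'}(X,\sigma)-\ell_\mu(X,\sigma)\to0$ in probability as $\sigma\to0$.

*Proof.* By Eq. (8), both views $\mu_{X,\sigma}$ and $\mu'_{X,\sigma}$ lie in $\mathcal M_K$ outside an event of probability at most $2C_d/(K\mu(E))$. The second view is the first one restricted to $(E-X)/\sigma$ and renormalized.

By the Besicovitch differentiation theorem, almost surely
$$
\mu(B(X,R\sigma)\setminus E)/\mu(B(X,R\sigma))\to0\qquad\text{for every }R.
$$
On $\mathcal M_K$, the mass of $B(0,R)$ is bounded, and the mass of $(1+|z|)^{-d-2}\nu$ outside $B(0,R)$ is at most $K/R$. So the weighted total variation distance between the two views tends to zero in probability. The claim follows because $\nu\mapsto\ell_\nu(0,1)$ is uniformly continuous on the compact set $\mathcal M_K$. ∎

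### A.2 Proof of Theorem 1

Let $\nu_j=(\mu_j)_{X_j,\sigma_j}$. By Eq. (8), this sequence is tight. It suffices to prove each conclusion along an arbitrary subsequence on which $\nu_j$ converges in law to some $\nu$.

The quantities in the theorem are $\ell_{\nu_j}(0,\lambda)$, $\Phi_{\nu_j}(0,1)$ and $k_{\nu_j}(0,1)$. The first is continuous on $\mathcal M$ by Lemma 1. The second is continuous because $\nu\mapsto\nu^{0,1}$ is continuous in $W_2$. The third is constant near each flat measure, because the laws $\mathcal N(0,P)$ of different ranks form disjoint compact sets.

Assume (a). By continuity, $\ell_\nu(0,\cdot)$ is almost surely constant. Eqs. (5) and (7) then bound $Z_\nu(0,\sigma)$ below by a power of $\sigma$ as $\sigma\to0$. So $0$ is in the support of $\nu$.

Apply Eq. (9) to the indicator that $\ell_\nu(0,\cdot)$ is not constant. Almost surely, $\ell_\nu(x,\cdot)$ is constant for $\nu$-almost every $x$. By continuity, this holds on the whole support. Thus $\nu$ is an equalizer, and Lemma 5 shows that it is flat. This proves (b).

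Assume (b). Then $\Phi_\nu(0,1)=0$, so $\nu$ is almost surely flat. Hence $\ell_\nu(0,\lambda)=k_\nu(0,1)$ for every $\lambda$. The continuous mapping theorem gives (a) and the last assertion. ∎

### A.3 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Suppose that, for some $d$ and $\varepsilon$, the statement fails for every $\delta=1/j$, with data $(\mu_j,E_j,\alpha_j)$. After shrinking $E_j$, we have $\mu_j(E_j)>0$, and $\alpha_j$ is farther than $\varepsilon$ from $\{0,\dots,d\}$ on all of $E_j$.

Let $\mu_j'=\mu_j(\cdot\mid E_j)$ and $X_j\sim\mu_j'$. By the hypothesis and Lemma 6, there is $\sigma_j>0$ such that
$$
\mathbb P\big(|\ell_{\mu_j'}(X_j,\tau)-\alpha_j(X_j)|>2/j\big)\le1/j\qquad\text{for every }0<\tau\le j\sigma_j .
$$
So $(\mu_j',\sigma_j)$ satisfies condition (a) of Theorem 1. That theorem gives $\alpha_j(X_j)-k_{\mu_j'}(X_j,\sigma_j)\to0$ in probability, a contradiction. ∎

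*Proof of Corollary 2.* For $\sigma=e^{-T}$,
$$
e^{-1/2}\mu(B(x,\sigma))\le Z_\mu(x,\sigma)\le\mu(B(x,T\sigma))+e^{-T^2/2}.
$$
Hence $\log Z_\mu(x,\sigma)/\log\sigma\to\dim_\mu(x)$. By Eq. (7), $U_\mu(x,\sigma)/\log\sigma$ has the same limit. Integrating the first identity in Eq. (5) proves Eq. (2). In particular,
$$
\liminf_{\sigma\to0}\ell_\mu(x,\sigma)\le\dim_\mu(x)\le\limsup_{\sigma\to0}\ell_\mu(x,\sigma).
$$

Let $E$ be the set where $\dim_\mu(x)$ is finite and farther than $\varepsilon$ from $\{0,\dots,d\}$, and where the oscillation is less than $\delta$. For each $x\in E$, we have $|\ell_\mu(x,\sigma)-\dim_\mu(x)|\le\delta$ for all small $\sigma$. Theorem 2 with $\alpha=\dim_\mu$ gives $\mu(E)=0$. ∎

### A.4 Proof of Theorem 3

Put $g(t)=F_\mu(e^{-t})\in[0,d]$ and $a_i=\log(1/\rho_i)$. Write $X=f_J(X')$, where $J\sim p$ and $X'\sim\mu$ are independent. Revealing $J$ cannot increase the minimum mean-square error. Since Gaussian noise is rotation invariant,
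$$
g(t)\ge\sum_ip_i\,g(t-a_i).
$$
Therefore $G(t)=\sum_ip_i\int_{t-a_i}^tg$ is nondecreasing and bounded. Let $L$ be its limit, and put $\kappa=L/\sum_ip_ia_i$.

Let $t_j\to\infty$, and let $g_\infty$ be a weak-$*$ limit of $g(t_j+\cdot)$ in $L^\infty(\mathbb R)$. Then $\sum_ip_i\int_{t-a_i}^tg_\infty=L$ for all $t$. Differentiating gives $g_\infty(t)=\sum_ip_ig_\infty(t-a_i)$ almost everywhere.

By the theorem of Choquet and Deny (1960), every bounded continuous solution of this equation has each $a_i$ as a period. These periods generate a dense subgroup of $\mathbb R$. So every mollification of $g_\infty$ is constant, and $g_\infty=\kappa$. It follows that the average of $g$ over $[t,t+\eta]$ tends to $\kappa$ for each $\eta>0$.

The minimum mean-square error $e^{-2t}g(t)$ is nonincreasing in $t$. Hence
$$
\frac{e^{-2\eta}}\eta\int_t^{t+\eta}g\ \le\ g(t)\ \le\ \frac{e^{2\eta}}\eta\int_{t-\eta}^tg .
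$$
Letting $t\to\infty$ and then $\eta\to0$ gives $g(t)\to\kappa$.

It remains to identify $\kappa$. With $Y=X+\sigma\xi$, we have $(D_\mu(Y,\sigma)-X)/\sigma=\xi-\mathbb E[\xi\mid Y]$. Thus $\mathbb E\,\ell_\mu(X,\sigma)^2\le16\,\mathbb E|\xi|^4$. The averages in Eq. (2) are therefore bounded in $L^2(\mu)$, and they converge almost everywhere to $\dim\mu$. Taking expectations gives $\kappa=\dim\mu$. ∎

### A.5 Proof of Proposition 1

For the uniform law on $\{\pm u\}$ at unit noise, the loss at either atom is
$$
f(u)=u^2e^{-u^2/2}\,\mathbb E\operatorname{sech}(u\xi_1).
$$
The function $t\mapsto f(e^t)$ and all its derivatives are $O(e^{-|t|})$. By Eq. (5), its integral is the total increase of $U(1,\cdot)$ for the uniform law on $\{\pm1\}$. That potential increases from $-\frac12-\log2$ to $-\frac12$, so the integral is $\log2$.

Put $h=\log2/(m+\frac12)$, and let $\mu_m$ be uniform on $\prod_{|i|\le m^2}\{\pm e^{ih}\}$. The coordinates are independent, so at every point of the support
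$$
\ell_{\mu_m}(x,\sigma)=\sum_{|i|\le m^2}f(e^{ih}/\sigma).
$$
By Poisson summation, the sum over all $i\in\mathbb Z$ equals $(\log2)/h+o(1)=m+\frac12+o(1)$. For fixed $\sigma$, the omitted terms contribute $O(h^{-1}e^{-m^2h})=o(1)$. ∎
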